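# Short Proofs for Score Matching in Mixed Linear Regression: Efficiency, EM Decomposition, and High-Noise Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Hashemi (2026) proved that path-integrated score matching in symmetric mixed linear regression (MLR) is consistent and asymptotically normal, with inverse Fisher-information covariance, whenever the terminal retained signal tends to zero. We give a short, self-contained proof. A diffused observation follows the original model with a shrunken covariate, and the model carries no information when the covariate is zero. The terminal term of the objective therefore disappears by dominated convergence and needs no estimates of its own. A single inequality for $\ln\cosh$ supplies the domination needed for normality, and it also removes the fourth-moment assumption. We then reprove the two optimization results that the same paper labels main theorems. For the high-noise dynamics, an order-preservation argument replaces the center-stable manifold theorem.

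## 1 Introduction

A latent-variable model for a multimodal response can be fitted through its likelihood, or by matching the scores of its Gaussian-smoothed laws. Symmetric two-component MLR is a convenient place to compare the two, because both objectives are explicit. Given a covariate $x\in\mathbb R^d$, the response has law

$$
y\mid x\ \sim\ \tfrac{1+\tanh\nu^*}{2}\,\mathcal N(\langle\theta^*,x\rangle,1)+\tfrac{1-\tanh\nu^*}{2}\,\mathcal N(-\langle\theta^*,x\rangle,1).
$$

The target is $(\theta^*,\nu^*)$, up to a joint sign. The central result of Luo and Hashemi (2026, Main Theorem 3.2) says that score matching, integrated along the diffusion path, estimates this target as efficiently as maximum likelihood.

> **Questions:** *How little must be known about the terminal term of the objective to prove efficiency? Do the accompanying optimization theorems also have elementary proofs?*

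**Score matching and likelihood.** Score matching and its denoising form are due to Hyvärinen (2005) and Vincent (2011). Chewi et al. (2025) used an identity between the integrated denoising loss and the likelihood to prove efficiency. They assumed consistency, local regularity, and a terminal signal of order $o(1/n)$. The identity has earlier variants, including one in Song et al. (2021). Lütke Schwienhorst et al. (2026) studied mixing weights when the component means are known.

Luo and Hashemi treated MLR with all parameters unknown and any vanishing terminal signal. Theirs is the only proof of that result we know. It derives the likelihood identity from the Fokker–Planck equation, and then bounds the value, gradient, and Hessian of the terminal term separately.

**Saddle avoidance and monotone dynamics.** The usual way to show that gradient descent avoids saddles is the center-stable manifold theorem (Lee et al., 2016), and Luo and Hashemi take this route. We borrow a different idea from monotone dynamics (Hirsch, 1985): an exceptional set is null if it meets each line in an increasing direction at most once.

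### 1.1 Technical Overview and Contributions

- **Statistical Guarantees for Path-Integrated Score Matching** (Section 3). This is our principal contribution. One family of losses $F_a$, $0\le a\le1$, contains both the likelihood term and the terminal term, and $F_0=0$. A bound of Jaakkola and Jordan (2000) dominates the Taylor remainders of the whole family. The limit theorems we use are the strong law, its uniform version, and the central limit theorem.

- **Cross-Entropy and EM Decompositions** (Section 4). The original proof is already short. For completeness, we derive both decompositions from one Gaussian integration by parts.

- **High-Noise Gradient Dynamics** (Section 5). One loss threshold separates geometric convergence from attraction to a saddle. The saddle basin is then shown to lie in a graph, so it is null by Fubini's theorem.

**Table 1: Comparison of proof techniques and assumptions.**

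| | Luo and Hashemi (2026) | This paper |
|---|---|---|
| Likelihood identity | Fokker–Planck equation, Itô's formula | Gaussian integration by parts |
| Terminal term | KL–Wasserstein inequality, two gradient bounds, three Hessian bounds | $F_0=0$ and dominated convergence |
| Existence and consistency | Norm bound, attainment lemma, boundary estimates, Wald's theorem | One compactness argument |
| Normality | Uniform law for Hessians, estimating equation | One remainder bound, completing a square |
| Covariates | Positive density, fourth moments | Not confined to two hyperplanes, second moments |
| Saddle basin | Center-stable manifolds, analytic preimages | Order preservation, Fubini |

Several ideas are retained from Luo and Hashemi. These are the compactification of $\nu$, identification by two conditional moments, and the centering of the terminal gradient. In Section 5 we also keep their Lyapunov function and their gradient inequality for a zero target. Their remarks on positive terminal limits already use continuity in the signal level. The compactness argument goes back to Wald (1949), and the final comparison with a quadratic is classical (Pollard, 1984, Chapter VII). No result of Luo and Hashemi is assumed.

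**Organization.** Section 2 fixes the model and notation. Sections 3–5 state the theorems and outline the arguments. Appendices A and B contain the complete statistical proof, and Appendices C and D prove the optimization theorems.

## 2 Problem Setup

### 2.1 Mixed Linear Regression and Diffusion of the Response

Write $\vartheta=(\theta,\nu)$, $\mu=\langle\theta,x\rangle$, and $\mu^*=\langle\theta^*,x\rangle$. Let $x,S,\varepsilon,\xi$ be independent, where $S\in\{\pm1\}$ has mean $\tanh\nu^*$ and $\varepsilon,\xi\sim\mathcal N(0,1)$. We observe i.i.d. copies of $(x,y)$ with $y=S\mu^*+\varepsilon$. The conditional density under a candidate $\vartheta$ is $p_\vartheta(y\mid x)$.

We index the variance-preserving diffusion by its retained signal $a=\bar\alpha_t\in[0,1]$. Set

$$
y_a=\sqrt a\,y+\sqrt{1-a}\,\xi,\qquad x_a=\sqrt a\,x,\qquad \varepsilon_a=\sqrt a\,\varepsilon+\sqrt{1-a}\,\xi .
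$$

Then $y_a=S\langle\theta^*,x_a\rangle+\varepsilon_a$, and $\varepsilon_a$ is standard normal and independent of $(x,S)$. Thus **$(x_a,y_a)$ follows the same model, with the same parameter $\vartheta^*$**.

Our assumption on the covariates is

$$
\mathbb E\|x\|^2<\infty,\qquad \mathbb P\bigl(\langle v,x\rangle\langle v',x\rangle\ne0\bigr)>0\quad\text{for all nonzero }v,v'\in\mathbb R^d. \tag{C}
$$

The second part is a hyperplane condition of the kind studied by Hennig (2000). It holds whenever $x$ has a density, and it implies $\Sigma:=\mathbb E[xx^\top]\succ0$.

### 2.2 Score Matching Objectives

The operator $\mathbb E_n$ integrates over $\xi$ and averages over the first $n$ observations. The model score at level $a$ is

$$
s_a(\vartheta)=-y_a+\sqrt a\,\mu\tanh(\mu W_a+\nu),\qquad W_a:=\sqrt a\,y_a=ay+\sqrt{a(1-a)}\,\xi .
$$

The fixed-scale population loss is $\mathcal L_a(\vartheta)=\frac1{2a}\mathbb E[(s_a(\vartheta)-s_a(\vartheta^*))^2]$. For a deterministic terminal level $a_n=\bar\alpha_{T_n}\in(0,1)$, the path-integrated empirical objective is

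$$
\widehat{\mathcal R}_n(\vartheta)=\int_{a_n}^1\frac1{2a}\,\mathbb E_n\!\left[s_a(\vartheta)^2+\frac{2\xi\,s_a(\vartheta)}{\sqrt{1-a}}\right]\mathrm da . \tag{1}
$$

The estimator $\widehat\vartheta_n$ is any measurable minimizer over $\mathbb R^{d+1}$ when the minimum is attained, and is $0$ otherwise.

Such a selection exists. A function that is measurable in the sample and continuous on a compact parameter set has a measurable minimum value and a measurable minimizer (Aliprantis and Border, 2006, Theorem 18.19). Apply this on the first cube $[-k,k]^{d+1}$ that attains the global infimum.

### 2.3 Negative Log-Likelihood and Notation

Let $\psi=\ln\cosh$, and let $\varphi$ be the standard normal density. Define

$$
F_a(\vartheta):=-\ln\frac{p_\vartheta(y_a\mid x_a)}{\varphi(y_a)}
=\frac a2\mu^2-\psi(\mu W_a+\nu)+\psi(\nu)
=\frac a2\mu^2-\int_0^{W_a}\mu\tanh(\mu w+\nu)\,\mathrm dw. \tag{2}
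$$

So $F_1$ is the negative log-likelihood of an observation, up to a term free of $\vartheta$, and $F_0=0$. The last expression is jointly continuous on $[0,1]\times\overline\Theta$, where $\overline\Theta=\mathbb R^d\times[-\infty,\infty]$. At $\nu=\pm\infty$ it corresponds to $p_\vartheta(\cdot\mid x)=\mathcal N(\pm\mu,1)$.

We write $\dot F_a$ and $\ddot F_a$ for the parameter gradient and Hessian at $\vartheta^*$. The Fisher information is $I=\mathbb E[\dot F_1\dot F_1^\top]$, and $\|h\|_A^2=h^\top Ah$.

We use two standard facts.

- **Stein's identity.** If $g$ is $C^1$ with bounded derivative, then $\mathbb E[\xi g(\xi)]=\mathbb E[g'(\xi)]$.
- **Uniform strong law** (van der Vaart, 1998, Example 19.8). Let $g(t,z)$ be measurable in $z$ and continuous in $t$ on a compact metric space, with $\mathbb E\sup_t|g(t,z)|<\infty$. Then its i.i.d. averages converge almost surely, uniformly in $t$, to the continuous function $\mathbb Eg(t,z)$.

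## 3 Statistical Guarantees for Path-Integrated Score Matching: Efficiency under Second Moments

We first rewrite the objective in terms of $F_a$, and then identify the minimizers of its limit. Both propositions are proved in Appendix A.

**Proposition 3.1 (Likelihood Identity).** *Up to a finite term independent of $\vartheta$, the objective $\widehat{\mathcal R}_n$ equals*

$$G_n:=\mathbb E_n[F_1-F_{a_n}].$$

**Proposition 3.2 (Identification).** *Assume (C) and $\theta^*\ne0$. The minimizers of $\mathbb EF_1$ on $\overline\Theta$ are exactly $\pm\vartheta^*$, and $I$ is finite and positive definite.*

> **Main Theorem 3.3 (Consistency and Asymptotic Normality).** *Let $\theta^*\neq0$ and $\nu^*\in\mathbb R$. Assume (C), and let $a_n\in(0,1)$ be any deterministic sequence tending to zero. Let $\widetilde\vartheta_n$ be whichever of $\pm\widehat\vartheta_n$ is closer to $\vartheta^*$. Almost surely, $\widehat{\mathcal R}_n$ attains its minimum for all large $n$, and $\widetilde\vartheta_n\to\vartheta^*$. Moreover,*
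> $$\sqrt n\,(\widetilde\vartheta_n-\vartheta^*)\xrightarrow{\ \mathsf d\ }\mathcal N(0,I^{-1}).$$

**Proof sketch.** The full proof is in Appendix B.

**Step 1. Existence and consistency.** The functions $G_n$ are eventually coercive in $\theta$, and they converge to $\mathbb EF_1$ uniformly on compact subsets of $\overline\Theta$. Their minimizers therefore approach $\pm\vartheta^*$, and in particular become finite.

**Step 2. Quadratic expansion.** The gradient $\dot F_a$ is centered at every level, because $(x_a,y_a)$ follows the model. Since $F_0=0$, dominated convergence removes both the variance of $\dot F_{a_n}$ and the Taylor remainder of $F_{a_n}$.

**Step 3. Asymptotic normality.** We compare the estimator with the minimizer of the resulting quadratic.

**Remark (Relation to the Original Statement).** Luo and Hashemi assume an almost everywhere positive covariate density, with second moments for consistency and fourth moments for normality. These assumptions imply (C), so Main Theorem 3.3 contains their Main Theorem 3.2 in full. It also covers the Gamma and uniform designs that they test numerically. Their rate for the distance to the maximum-likelihood estimator is a separate proposition, which we do not reprove.

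## 4 Fixed-Scale Score Matching: Cross-Entropy and EM Decompositions

Fix $a\in(0,1]$. Put $\theta_a=\sqrt a\,\theta$, $\mu_a=\langle\theta_a,x\rangle$, and $T=\tanh(\mu_ay_a+\nu)$. The cross-entropy, Expectation-Maximization (EM) operator, squared activation, and latent variance are

$$
\mathcal H=-\mathbb E\ln p_{(\theta_a,\nu)}(y_a\mid x),\quad M=\Sigma^{-1}\mathbb E[xy_aT],\quad \mathcal A=\tfrac12\mathbb E[\mu_a^2T^2],\quad V=\tfrac12\mathbb E[\mu_a^2(1-T^2)].
$$

A star denotes evaluation at the ground truth. The following is Main Theorem 4.4 of Luo and Hashemi, and we prove it in Appendix C.

> **Main Theorem 4.1 (Loss Decomposition).** *If $\mathbb E\|x\|^2<\infty$ and $\Sigma\succ0$, then*
> $$a\mathcal L_a=\langle\nabla_{\theta_a}\mathcal H,\theta_a\rangle-\mathcal A+\mathcal A^*=\tfrac12\|\theta_a\|_\Sigma^2-\langle\Sigma M,\theta_a\rangle+\tfrac12\|\theta_a^*\|_\Sigma^2+V-V^*.$$

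## 5 High-Noise Gradient Dynamics: A Loss Threshold and Order Preservation

Let $\Sigma$ be the identity and put $c^*=\theta^*\tanh\nu^*$. As $a\to0$ we have $W_a\to0$, so dominated convergence gives

$$\mathcal L_a(\vartheta)\to\mathcal L(\vartheta):=\tfrac12\|\theta\tanh\nu-c^*\|^2.$$

For a step size $\eta>0$, define

$$
\Phi(\vartheta)=\vartheta-\eta\nabla\mathcal L(\vartheta),\qquad J=\tfrac12(\|\theta\|^2-\sinh^2\nu),\qquad m=\max\{\mathcal L,\ J+\mathcal L,\ \|c^*\|^2,\ 1\}.
$$

The admissible set is $\mathcal D_\eta=\{\vartheta:32\eta\,m(\vartheta)\le1\}$. A subscript $k$ denotes evaluation at $\vartheta_k=\Phi^k(\vartheta_0)$. For $c^*\neq0$, let $\mathcal W$ be the set of $\vartheta_0\in\mathcal D_\eta$ whose orbits converge to a point of the saddle set $\{(\theta,0):\langle\theta,c^*\rangle=0\}$.

> **Main Theorem 5.1 (Global Dynamics).** *The set $\mathcal D_\eta$ is forward invariant, and $\mathcal L$ is nonincreasing along its orbits. Let $\vartheta_0\in\mathcal D_\eta$.*
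>
> *(a) If $c^*=0$ and $\mathcal L_0>0$, then $\mathcal L_K\le(\mathcal L_0^{-1/2}+\eta K/B_0)^{-2}$ for all $K\ge0$, where $B_0=4\sqrt{m_0}$.*
>
> *(b) If $c^*\ne0$, then $\mathcal W$ is closed and meets each line parallel to $(c^*,0)$ at most once. In particular, it is Lebesgue null. For $\vartheta_0\in\mathcal W$, the loss tends to $\|c^*\|^2/2$.*
>
> *(c) If $c^*\ne0$ and $\vartheta_0\notin\mathcal W$, there are $\tau<\infty$ and $\underline u>0$ such that $\mathcal L_{\tau+j}\le e^{-\eta\underline u^2j}\mathcal L_\tau$ for all $j\ge0$. Loss $\epsilon$ is therefore reached in $\mathcal O(\log(1/\epsilon))$ steps.*

This contains the formal version (Main Theorem D.1) of their Main Theorem 5.1, which has $\sqrt6B_0$ in place of $B_0$.

**Proof sketch.** Both $\mathcal L$ and $J+\mathcal L$ are nonincreasing, which keeps $\theta_k$ bounded. A gradient inequality then gives (a). If the loss ever drops below $\|c^*\|^2/2$, then $|\tanh\nu_k|$ stays away from zero and the decay is geometric. Otherwise the orbit converges to a saddle. Two such orbits that initially differ only along $c^*$ remain ordered, and their gap along $c^*$ cannot close, although both projections must tend to zero. Appendix D gives the details.

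## 6 Conclusions

Diffusing the response in MLR amounts to shrinking the covariate. Once the Taylor remainders of the model are dominated, the terminal term vanishes along every vanishing schedule, and efficiency follows under second moments. The high-noise dynamics are governed by one loss threshold and an order-preserving update.

# Appendices

Appendices A and B prove Main Theorem 3.3. Appendices C and D are independent of them and of each other.

## A Auxiliary Identities and Bounds

**Proof of Proposition 3.1.** Fix $(x,y)$ and $\vartheta$. Put $\sigma=\sqrt{a(1-a)}$, so that $W_a=ay+\sigma\xi$. The function $f(w)=\psi(\mu w+\nu)$ has bounded first and second derivatives and satisfies $(f')^2+f''=\mu^2$. Below, these derivatives are evaluated at $W_a$.

Stein's identity reads $\mathbb E_\xi[\xi f']=\sigma\,\mathbb E_\xi f''$. Since $\sigma\,\mathrm d\sigma/\mathrm da=\frac12-a$, for $0<a<1$ we have

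$$
\frac{\mathrm d}{\mathrm da}\mathbb E_\xi f(W_a)=\mathbb E_\xi\bigl[yf'+(\tfrac12-a)f''\bigr].
$$

Substitute $s_a=-y_a+\sqrt a\,f'$ into the integrand of (1). The terms without $f'$ contribute $\frac12(y^2-1-1/a)$, which is free of $\vartheta$ and integrable on $[a_n,1]$. The remaining terms contribute

$$
\mathbb E_\xi\Bigl[\tfrac12(f')^2-\frac{W_a}{a}f'+\frac{\xi}{\sigma}f'\Bigr]
=\mathbb E_\xi\bigl[\tfrac12(f')^2-yf'+af''\bigr]
=\frac{\mu^2}2-\frac{\mathrm d}{\mathrm da}\mathbb E_\xi f(W_a)
=\frac{\mathrm d}{\mathrm da}\mathbb E_\xi F_a .
$$

This derivative is bounded, and $\mathbb E_\xi F_a$ is continuous at $a=1$. Integrate over $[a_n,1]$ and average over the sample. ∎

**Lemma A.1 (One Envelope for All Levels).** *Assume $\mathbb E\|x\|^2<\infty$, and define*

$$
R_a(h)=F_a(\vartheta^*+h)-F_a(\vartheta^*)-\langle\dot F_a,h\rangle,\qquad Z=1+\|x\|^2(2+|\nu^*|+\varepsilon^2+\xi^2).
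$$

*Then $\mathbb EZ<\infty$, and for all $a\in[0,1]$ and $h\in\mathbb R^{d+1}$,*

$$
|R_a(h)|\le Z\|h\|^2,\qquad \|\ddot F_a\|\le2Z, \tag{3}
$$

$$
\mathbb E\dot F_a=0,\qquad \mathbb E[\dot F_a\dot F_a^\top]=\mathbb E\ddot F_a. \tag{4}
$$

**Proof.** Independence gives $\mathbb EZ<\infty$. Let $\kappa(u)=\tanh(u)/u$, with $\kappa(0)=1$, so that $\kappa(u)\le\min\{1,1/|u|\}$. The map $r\mapsto\psi(\sqrt r)$ is concave, since its derivative $\kappa(\sqrt r)/2$ decreases. Its tangent at $r=u^2$ gives the Jaakkola–Jordan upper bound in

$$
0\le D(u,t):=\psi(u+t)-\psi(u)-t\tanh u\le\tfrac12\kappa(u)\,t^2 .
$$

The lower bound is convexity of $\psi$. Write $h=(h_\theta,h_\nu)$ and take $u=\mu^*W_a+\nu^*$. By (2),

$$
R_a(h)=\tfrac a2\langle h_\theta,x\rangle^2+D(\nu^*,h_\nu)-D\bigl(u,\ W_a\langle h_\theta,x\rangle+h_\nu\bigr).
$$

Cauchy–Schwarz then gives

$$
|R_a(h)|\le\tfrac12\bigl(2+\|x\|^2+\|x\|^2\kappa(u)W_a^2\bigr)\|h\|^2.
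$$

Squaring $W_a-aS\mu^*=\sqrt a\,\varepsilon_a$ shows that

$$W_a^2\le2|\mu^*W_a|+\varepsilon_a^2\le2|u|+2|\nu^*|+\varepsilon^2+\xi^2.$$

Hence $\kappa(u)W_a^2\le2+2|\nu^*|+\varepsilon^2+\xi^2$, which proves the first bound in (3). Letting $h\to0$ along rays proves the second.

For fixed $x$, the Gaussian tails allow us to differentiate $\int p_\vartheta(w\mid x_a)\,\mathrm dw=1$ twice under the integral. Since $y_a$ has conditional density $p_{\vartheta^*}(\cdot\mid x_a)$, this gives (4) conditionally on $x$. By (3), we may then average over $x$. ∎

**Proof of Proposition 3.2.** For every $\vartheta\in\overline\Theta$,

$$
\int w\,p_\vartheta(w\mid x)\,\mathrm dw=\mu\tanh\nu,\qquad \int w^2p_\vartheta(w\mid x)\,\mathrm dw=1+\mu^2. \tag{5}
$$

The difference $\mathbb EF_1(\vartheta)-\mathbb EF_1(\vartheta^*)$ is an expected KL divergence. It is nonnegative, and it vanishes exactly when the two conditional laws agree for almost every $x$. They do agree at $\pm\vartheta^*$. Conversely, if they agree, the second moment in (5) gives $\langle\theta-\theta^*,x\rangle\langle\theta+\theta^*,x\rangle=0$ almost surely. By (C), $\theta=\pm\theta^*$. The first moment then gives $\nu=\pm\nu^*$, with the same sign.

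The matrix $I$ is finite by Lemma A.1. If $h^\top Ih=0$, then for almost every $x$ the derivative of $p_\vartheta(\cdot\mid x)$ at $\vartheta^*$ in direction $h$ vanishes. Differentiating the second moment in (5) gives $\mu^*\langle h_\theta,x\rangle=0$ almost surely, so $h_\theta=0$ by (C). Differentiating the first then gives $h_\nu\mu^*\operatorname{sech}^2\nu^*=0$ almost surely, so $h_\nu=0$. ∎

## B Proof of Consistency and Asymptotic Normality

By Proposition 3.1, we may replace $\widehat{\mathcal R}_n$ by $G_n$. This function is even in $\vartheta$, so $\widetilde\vartheta_n$ is a minimizer whenever $\widehat\vartheta_n$ is.

**Step 1. Existence and consistency.** Put $Y=\|x\|(|y|+|\xi|)$, which is integrable. The integral formula in (2) gives

$$
\bigl|F_a(\vartheta)-\tfrac a2\mu^2\bigr|\le|\mu W_a|\le\|\theta\|\,Y\qquad\text{on }[0,1]\times\overline\Theta. \tag{6}
$$

Thus $\mathbb E_\xi F_a(\vartheta)$ is continuous in $(a,\vartheta)$ and has an integrable envelope on each compact set. Apply the uniform strong law with index $(a,\vartheta)$. Since $a_n\to0$ and $F_0=0$, almost surely $G_n\to\mathbb EF_1$ uniformly on compact subsets of $\overline\Theta$.

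The bound (6) also gives

$$
G_n(\vartheta)\ge\tfrac{1-a_n}2\,\theta^\top\mathbb E_n[xx^\top]\theta-2\|\theta\|\,\mathbb E_nY .
$$

By the strong law and $\Sigma\succ0$, there is a constant $\rho$ such that, almost surely for all large $n$, we have $G_n(\vartheta)>0=G_n(0)$ whenever $\|\theta\|>\rho$. So $G_n$ attains its minimum on $\overline\Theta$, and all its minimizers lie in the compact set $\{\|\theta\|\le\rho\}\times[-\infty,\infty]$.

By uniform convergence, every limit point of these minimizers minimizes $\mathbb EF_1$, and so equals $\pm\vartheta^*$ by Proposition 3.2. For large $n$ they therefore all have finite $\nu$, and they are exactly the minimizers over $\mathbb R^{d+1}$. This proves attainment, and shows that $h_n:=\widetilde\vartheta_n-\vartheta^*\to0$ almost surely.

**Step 2. Quadratic expansion.** Let $g_n=\mathbb E_n[\dot F_1-\dot F_{a_n}]$. By independence of the observations, Jensen's inequality, and (4),

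$$
n\,\mathbb E\|\mathbb E_n\dot F_{a_n}\|^2=\mathbb E\|\mathbb E_\xi\dot F_{a_n}\|^2\le\mathbb E\|\dot F_{a_n}\|^2=\mathbb E\operatorname{tr}\ddot F_{a_n}\longrightarrow0 .
$$

The limit is dominated convergence, since $\ddot F_{a_n}\to\ddot F_0=0$ pointwise and $\|\ddot F_{a_n}\|\le2Z$. The central limit theorem for $\dot F_1$ now gives $\sqrt n\,g_n\xrightarrow{\mathsf d}\mathcal N(0,I)$.

Put $b_n=-I^{-1}g_n$. Both $h_n$ and $b_n$ tend to zero in probability. We can therefore choose a deterministic sequence $\delta_n\downarrow0$ such that both have norm at most $\delta_n$ with probability tending to one. Define

$$
\omega_n=\sup_{0<\|h\|\le\delta_n}\frac{\bigl|R_1(h)-R_{a_n}(h)-\frac12h^\top\ddot F_1h\bigr|}{\|h\|^2}.
$$

For each $(x,y,\xi)$, the Hessian $\nabla^2F_a(\vartheta)$ is jointly continuous in $(a,\vartheta)$ and vanishes at $a=0$. Taylor's theorem gives $\omega_n\to0$ pointwise, while (3) gives $\omega_n\le3Z$. Hence $\mathbb E\omega_n\to0$. By Markov's inequality, the law of large numbers, and (4),

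$$e_n:=\mathbb E_n\omega_n+\tfrac12\|\mathbb E_n\ddot F_1-I\|=o_P(1).$$

By construction,

$$
\bigl|G_n(\vartheta^*+h)-G_n(\vartheta^*)-\langle g_n,h\rangle-\tfrac12\|h\|_I^2\bigr|\le e_n\|h\|^2\qquad\text{for all }\|h\|\le\delta_n. \tag{7}
$$

**Step 3. Asymptotic normality.** Completing the square gives

$$\langle g_n,h\rangle+\tfrac12\|h\|_I^2=\tfrac12\|h-b_n\|_I^2-\tfrac12\|b_n\|_I^2.$$

With probability tending to one, $G_n(\vartheta^*+h_n)\le G_n(\vartheta^*+b_n)$ and (7) applies at both points. On that event,

$$
\tfrac12\|h_n-b_n\|_I^2\le e_n\bigl(\|h_n\|^2+\|b_n\|^2\bigr)\le e_n\bigl(2\|h_n-b_n\|^2+3\|b_n\|^2\bigr).
$$

Since $I\succ0$, $e_n=o_P(1)$, and $b_n=\mathcal O_P(n^{-1/2})$, we obtain $h_n-b_n=o_P(n^{-1/2})$. Therefore

$$
\sqrt n\,h_n=-I^{-1}\sqrt n\,g_n+o_P(1)\xrightarrow{\ \mathsf d\ }\mathcal N(0,I^{-1}).
$$

This proves Main Theorem 3.3. ∎

## C Proof of the Cross-Entropy and EM Decompositions

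Put $b=\mu_aT$, so that $a\mathcal L_a=\frac12\mathbb E[(b-b^*)^2]=\mathcal A+\mathcal A^*-\mathbb E[bb^*]$. Bayes' rule gives $b^*=\mathbb E[S\mu_a^*\mid x,y_a]$, and $S\mu_a^*=y_a-\varepsilon_a$. Stein's identity in $\varepsilon_a$, conditionally on $(x,S)$, yields

$$
\mathbb E[bb^*]=\mathbb E[by_a]-\mathbb E[\mu_a^2(1-T^2)]=\langle\Sigma M,\theta_a\rangle-2V .
$$

Hence $a\mathcal L_a=\mathcal A+2V+\mathcal A^*-\langle\Sigma M,\theta_a\rangle$. The second form in Main Theorem 4.1 follows from $\mathcal A+V=\frac12\|\theta_a\|_\Sigma^2$ and its starred version.

The first form follows once we also use $\nabla_{\theta_a}\mathcal H=\mathbb E[x(\mu_a-y_aT)]=\Sigma(\theta_a-M)$. Differentiation under the expectation is justified by the integrable bound $\|x\|(\|\theta_a\|\|x\|+|y_a|)$. ∎

## D Proof of the High-Noise Gradient Dynamics

Write $u=\tanh\nu$, $v=1-u^2$, $q=u\theta-c^*$, and $C=\|c^*\|$. Then $\nabla\mathcal L=(uq,\ v\langle\theta,q\rangle)$. A superscript $+$ denotes evaluation after one step.

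**Step 1. Descent and invariance.** We have $\|q\|\le\sqrt{2m}$, so $\|u\theta\|^2\le(1+\sqrt2)^2m\le6m$. Since $J\le m$ and $m\ge1$,

$$
\|\theta\|^2=\|u\theta\|^2+v(\sinh^2\nu+2J)=\|u\theta\|^2+u^2+2vJ\le8m. \tag{8}
$$

Let $\vartheta\in\mathcal D_\eta$ and $\Delta=(\Delta_\theta,\Delta_\nu)=-\eta\nabla\mathcal L$. The increment $q^+-q=u^+\Delta_\theta+(u^+-u)\theta$ has norm at most $3\sqrt m\|\Delta\|$. Because $|\tanh''|\le1$, it differs from its linear part $u\Delta_\theta+v\Delta_\nu\theta$ by at most $\frac12(1+\|\theta\|)\|\Delta\|^2\le2\sqrt m\|\Delta\|^2$. Hence

$$
\mathcal L^+-\mathcal L=\langle q,q^+-q\rangle+\tfrac12\|q^+-q\|^2\le\langle\nabla\mathcal L,\Delta\rangle+8m\|\Delta\|^2\le-\tfrac\eta2\|\nabla\mathcal L\|^2. \tag{9}
$$

The vector $\nabla J=(\theta,-\sinh\nu\cosh\nu)$ is orthogonal to $\nabla\mathcal L$, and $\sinh^2$ is convex. So $J^+-J\le\frac12\|\Delta_\theta\|^2\le\frac\eta2\|\nabla\mathcal L\|^2$. Thus $\mathcal L$, $J+\mathcal L$, and $m$ do not increase, and $\mathcal D_\eta$ is forward invariant.

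**Step 2. Zero target.** If $c^*=0$, then $\|\nabla\mathcal L\|^2=2\mathcal L\,(u^2+v^2\|\theta\|^2)$. The bracket is at least $\frac12$ when $u^2\ge\frac12$. Otherwise it is at least $u^2+\|\theta\|^2/4\ge\sqrt{2\mathcal L}$. In both cases it is at least $\frac12\sqrt{\mathcal L/m_0}$. While the loss is positive, convexity of $t^{-1/2}$ and (9) give

$$
\mathcal L_{k+1}^{-1/2}-\mathcal L_k^{-1/2}\ge\frac{\mathcal L_k-\mathcal L_{k+1}}{2\mathcal L_k^{3/2}}\ge\frac{\eta}{4\sqrt{m_0}} .
$$

Summing proves (a). If the loss reaches zero, it stays there and the bound is trivial.

**Step 3. The loss threshold.** From now on $C>0$. Since $\|\nabla_\theta\mathcal L\|^2=2u^2\mathcal L$, (9) implies

$$
\mathcal L_{k+1}\le(1-\eta u_k^2)\,\mathcal L_k. \tag{10}
$$

Suppose $\mathcal L_\tau<C^2/2$ for some $\tau$. For $k\ge\tau$, (8) gives

$$\sqrt{8m_0}\,|u_k|\ge\|u_k\theta_k\|\ge C-\sqrt{2\mathcal L_\tau}>0.$$

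Then (10) gives the rate in (c), with $\underline u=(C-\sqrt{2\mathcal L_\tau})/\sqrt{8m_0}$.

Suppose instead that $\mathcal L_k\ge C^2/2$ for all $k$. Then (10) gives

$$
\Pi:=\prod_{k\ge0}(1-\eta u_k^2)\ge\frac{C^2}{2\mathcal L_0}>0, \tag{11}
$$

so $\nu_k\to0$. By (9), $\nabla_\nu\mathcal L(\vartheta_k)=v_k(u_k\|\theta_k\|^2-\langle\theta_k,c^*\rangle)\to0$, and therefore $\langle\theta_k,c^*\rangle\to0$. The component of $\theta_k$ orthogonal to $c^*$ is multiplied by $1-\eta u_k^2$ at each step, so it converges. The orbit thus converges to a saddle.

Every saddle has loss $C^2/2$, so

$$\mathcal W=\{\vartheta_0\in\mathcal D_\eta:\mathcal L_k\ge C^2/2\text{ for all }k\}.$$

This set is closed and forward invariant. Part (c) and the limiting loss in (b) follow.

**Step 4. The saddle basin.** In the coordinates $p=\langle\theta,c^*\rangle/C$ and $r=\|\theta\|^2-p^2$, the update is

$$
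p^+=(1-\eta u^2)p+\eta Cu,\qquad \nu^+=\nu+\eta v\bigl(Cp-u(p^2+r)\bigr),\qquad r^+=(1-\eta u^2)^2r .
$$

On $\mathcal D_\eta$ we have $\eta\le\frac1{32}$, $\eta C\le\frac1{32}$, and $\eta(p^2+r)\le\frac14$.

We first locate the orbits in $\mathcal W$. If $p,\nu\ge0$, then $\nu^+\ge\frac34\nu\ge0$ and $p^+\ge(1-\eta u^2)p$, with $p^+>0$ unless $p=\nu=0$. An orbit in $\mathcal W$ with $p_0,\nu_0\ge0$, not both zero, would therefore satisfy $p_k\ge\Pi p_1>0$ for all $k\ge1$. This contradicts $p_k\to0$. Since $\Phi$ is odd, every point of $\mathcal W$ has $p\nu<0$ or $p=\nu=0$.

Moreover, if $p\le0\le\nu$, then

$$\nu^+\ge\tfrac34\nu-\tfrac1{32}|p|\ge\tfrac1{32}\nu-\tfrac{31}{32}|p|\ge p^+.$$

Hence an orbit in $\mathcal W$ with $\nu_0\ge0$ remains in the convex set

$$
Q=\{(p,\nu,r):\ p\le0\le\nu,\ r\ge0,\ \eta(p^2+r)\le\tfrac14\}.
$$

In the coordinates $(p,\nu,-r)$, the Jacobian of the update is

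$$
\begin{pmatrix}
1-\eta u^2&\eta v(C-2up)&0\\
\eta v(C-2up)&1-2\eta uvCp-\eta v(1-3u^2)(p^2+r)&\eta uv\\
0&4\eta uv(1-\eta u^2)r&(1-\eta u^2)^2
\end{pmatrix}.
$$

All its entries are nonnegative on $Q$. By convexity, the update preserves the coordinatewise order of $(p,\nu,-r)$ on $Q$.

Now suppose two distinct points of $\mathcal W$ lie on a line parallel to $(c^*,0)$. After negating both if necessary, they share $\nu_0\ge0$ and $r_0$, and we may label them so that $p_0<\tilde p_0$. Order preservation gives $p_k\le\tilde p_k$ and $\nu_k\le\tilde\nu_k$ for all $k$. Since $p^+$ is nondecreasing in $\nu$ on $Q$,

$$
\tilde p_{k+1}-p_{k+1}\ge(1-\eta u_k^2)(\tilde p_k-p_k).
$$

By (11), $\tilde p_k-p_k\ge\Pi(\tilde p_0-p_0)>0$ for all $k$. This is impossible, because both sequences tend to zero.

So the closed set $\mathcal W$ meets each such line at most once, and it is null by Fubini's theorem. This completes (b) and the proof of Main Theorem 5.1. ∎
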